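# A block iterative scheme for equilibrium and fixed point problems: convergence beyond summability for asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a block version of the cyclic scheme of Kumam, Petrot and Wangkeeree for an equilibrium problem and finitely many asymptotically strict pseudo-contractions with a common solution in a real Hilbert space. Our weak convergence theorem contains theirs. For the members of the family that are asymptotically nonexpansive, it relaxes the condition $\sum(k_n-1)<\infty$: with dyadic blocks, each followed by an averaging step, it suffices that $\sum n^{-1/6}\sup_{m\ge n}(k_m-1)<\infty$. Under the same condition, Schu's unaltered iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n$ converges weakly for an asymptotically nonexpansive $T$ with a fixed point, provided the $\alpha_n$ stay away from $0$ and $1$. This covers $k_n=1+O(n^{-p})$ for every $p>5/6$. Examples show that the cyclic scheme without blocks can diverge for every $p<1$, and that Schu's iteration can diverge for every $p<1/3$.

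*MSC:* 47H09, 47H10, 47J25

*Keywords:* Asymptotically nonexpansive mapping; Asymptotically strict pseudo-contraction; Modified Mann iteration; Equilibrium problem; Weak convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A bifunction $\phi:C\times C\to\mathbb R$ defines the equilibrium problem [1,2], whose solution set is
$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all } y\in C\}.$$

Let $0\le\kappa<1$. A mapping $T:C\to C$ is an *asymptotically $\kappa$-strict pseudo-contraction* [3] if there are constants $k_n\ge1$ with $k_n\to1$ such that
$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2 \tag{1.1}$$
for all $x,y\in C$ and $n\ge1$. The case $\kappa=0$ gives the *asymptotically nonexpansive* mappings of Goebel and Kirk [4]. We write $F(T)$ for the fixed point set.

For asymptotically nonexpansive mappings, Schu [5] proved weak convergence of the modified Mann iteration
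$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad n\ge1, \tag{1.2}$$
under the hypothesis
$$\sum_{n\ge1}(k_n-1)<\infty. \tag{1.3}$$
Tan and Xu [6] extended his theorem and asked whether convergence survives when this series diverges. Still under (1.3), Kim and Xu [7] treated $\kappa>0$, and Qin, Cho, Kang and Shang [8] treated finite families. Kumam, Petrot and Wangkeeree [9] combined the latter result with the equilibrium scheme of Ceng, Al-Homidan, Ansari and Yao [10].

To state their theorem, write each $n\ge1$ as $n=(h-1)N+i$, where $h=h(n)\ge1$ and $i=i(n)\in\{1,\dots,N\}$. Conditions (A1)–(A4) and the resolvent $S_r$ of $\phi$ are recalled in Section 2.

**Theorem 1.1** ([9, Theorem 3.1]). *Let $\phi$ satisfy (A1)–(A4). For $1\le i\le N$, let $T_i:C\to C$ be an asymptotically $\kappa_i$-strict pseudo-contraction whose constants satisfy (1.3). Suppose that $F=\bigcap_iF(T_i)\cap EP(\phi)\ne\emptyset$, that the $\alpha_n$ lie in a compact subinterval of $(\max_i\kappa_i,1)$, and that $r_n>0$ with $\liminf r_n>0$. For $x_0\in C$, put*
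$$u_{n-1}=S_{r_{n-1}}x_{n-1},\qquad x_n=\alpha_{n-1}u_{n-1}+(1-\alpha_{n-1})T_{i(n)}^{h(n)}u_{n-1}. \tag{1.4}$$
*Then $\{x_n\}$ and $\{u_n\}$ have a common weak limit in $F$.*

The later extensions known to us, such as those to mappings of intermediate type [11,12], retain a summability hypothesis. It can be avoided by using the values $k_n$ to design a different algorithm. Hybrid projection methods build them into half-spaces [9,13], and one can also select exponents along which the errors are summable [14]. Fukhar-ud-din and Takahashi [15] announce strong convergence without (1.3) for completely continuous mappings. We assume no compactness, and Example 5.2 shows that, at least for $\alpha_n\equiv1/3$, compactness cannot replace a rate.

We weaken (1.3) while using every power $T_i^m$ and keeping the coefficients away from $0$ and $1$. Fix integers $1=m_1<m_2<\cdots$ with
$$\ell_h:=m_{h+1}-m_h\le m_h,$$
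and fix $\theta\in[0,1)$. With $h=h(n)$ and $i=i(n)$, consider the scheme
$$\begin{cases}
u_{n-1}=S_{r_{n-1}}x_{n-1},\qquad y_{n,m_h}=u_{n-1},\\
y_{n,m+1}=\alpha_{n,m}y_{n,m}+(1-\alpha_{n,m})T_i^my_{n,m},\qquad m_h\le m<m_{h+1},\\
x_n=\theta u_{n-1}+(1-\theta)y_{n,m_{h+1}}.
\end{cases} \tag{1.5}$$
For $m_h=h$ and $\theta=0$, this is (1.4).

Our main result, Theorem 3.2, contains Theorem 1.1. For $m_h=2^{h-1}$ and $\theta>0$, it allows each member with $\kappa_i=0$ to satisfy, in place of (1.3), only
$$\sum_{n\ge1}n^{-1/6}\sup_{m\ge n}(k_m-1)<\infty. \tag{1.6}$$
Members with $\kappa_i>0$ are still required to satisfy (1.3). Theorem 3.4 proves that (1.6) also suffices for the original iteration (1.2) when $\kappa=0$. In Hilbert space, the question of Tan and Xu for (1.2) therefore has a positive answer for $k_n=1+O(n^{-p})$ with $p>5/6$, and in particular for $k_n=1+1/n$. Section 5 shows that (1.4) does not tolerate (1.6), so some change such as the use of blocks is needed.

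The new ingredient is Proposition 3.1. Suppose that $k_m^2\le1+\varepsilon$ for $m\ge n$. The usual argument multiplies one-step estimates, and bounds the relative growth of the distance to a fixed point between times $n$ and $2n$ by about $n\varepsilon$. We obtain $n^{5/6}\varepsilon$ by comparing the iterates with random points on a true orbit of $T$, along which expansion cannot accumulate. Bernoulli variables were used to analyse Mann iterates by Baillon and Bruck [16] and by Cominetti, Soto and Vaisman [17]. Auxiliary points between an iterate and a fixed point appear in Reich [18].

## 2. Preliminaries

We make the standard assumptions on $\phi$:

- (A1) $\phi(x,x)=0$ for $x\in C$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;
- (A4) each $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1,2]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $z=S_rx\in C$ satisfies*
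$$\phi(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $S_r$ is firmly nonexpansive and $F(S_r)=EP(\phi)$. In particular, $\|S_rx-q\|^2\le\|x-q\|^2-\|x-S_rx\|^2$ for $q\in EP(\phi)$.*

**Lemma 2.2** ([19]). *Let $\emptyset\ne F\subset H$. If $\lim\|x_n-q\|$ exists for every $q\in F$, and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

The next lemma is from [7]. We include the proof to show that it does not need (1.3).

**Lemma 2.3.** *The powers of an asymptotically $\kappa$-strict pseudo-contraction $T$ have a common Lipschitz constant. If $x_n\rightharpoonup w$ and $\|x_n-Tx_n\|\to0$, then $Tw=w$.*

**Proof.** By (1.1), $T^m$ has Lipschitz constant at most $(k_m+\sqrt\kappa)/(1-\sqrt\kappa)$. For the second assertion, we may assume that $\|x_n-w\|^2\to r$. For fixed $m$ we have $\|x_n-T^mx_n\|\to0$, so
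$$r+\|w-T^mw\|^2=\lim_n\|T^mx_n-T^mw\|^2\le k_m^2r+\kappa\|w-T^mw\|^2.$$
Hence $T^mw\to w$, and continuity gives $Tw=w$. □

All random points below take finitely many values. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$.

**Lemma 2.4.** *Let $\varepsilon\ge0$, and let $S:C\to C$ be Lipschitz with constant $\sqrt{1+\varepsilon}$. Let $x\in C$, $0<\lambda<1$, $v=Sx-x$ and $x'=x+\lambda v$. Let $Y$ be a random point of $C$, and let $E$ be an event of probability $\lambda$. Put $Y'=SY$ on $E$ and $Y'=Y$ on $E^c$, and let*
$$b=\mathbb E(SY\mid E)-\mathbb E(Y\mid E^c).$$
*Then*
$$\mathbb E\|x'-Y'\|^2\le(1+\varepsilon)\mathbb E\|x-Y\|^2+\lambda(1-\lambda)\big(2\langle b,v\rangle-\|v\|^2\big).$$

**Proof.** On $E^c$ and on $E$, respectively, $\|x'-Y'\|^2$ equals
$$\|x-Y\|^2+2\lambda\langle x-Y,v\rangle+\lambda^2\|v\|^2,$$
$$\|Sx-SY\|^2-2(1-\lambda)\langle x+v-SY,v\rangle+(1-\lambda)^2\|v\|^2.$$
Apply the Lipschitz bound and take expectations. □

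From here to the end of the proof of Proposition 3.1, $a\in(0,1/2]$ is fixed. The letter $K$ denotes constants that depend only on $a$ and may change from line to line, and $A\lesssim B$ means $A\le KB$.

**Lemma 2.5.** *Let $i,j,m\ge0$ be integers. Let $B_0,\dots,B_{j-1}$ be independent $\{0,1\}$-valued variables with means in $[a,1-a]$, and put $\tau=\sum_{r<j}(i+r)B_r$. For every map $g$ from the nonnegative integers into a Hilbert space,*
$$\|\mathbb Eg(\tau+m)-\mathbb Eg(\tau)\|\lesssim\frac{1+m/(j+1)}{\sqrt{j+1}}\big(\|g(\tau+m)\|_2+\|g(\tau)\|_2\big).$$

**Proof.** Let $\mu_m$ be the law of $\tau+m$, and let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{\ell^2}$ be the Hellinger distance. By the Cauchy–Schwarz inequality, it suffices to bound $d_H(\mu_m,\mu_0)$ by a constant times the displayed fraction. This is trivial for $j\le1$. For $j\ge2$, the triangle inequality and translation invariance reduce the claim to
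$$d_H(\mu_m,\mu_0)\lesssim j^{-1/2}\qquad(1\le m\le j/2).$$

For such $m$, the set $\{0,\dots,j-1\}$ contains $P=m\lfloor j/(2m)\rfloor\ge j/4$ disjoint pairs $\{r,r+m\}$. For each pair put
$$E_r=\{B_r=1,\ B_{r+m}=0\},\qquad E_r'=\{B_r=0,\ B_{r+m}=1\}.$$
Let $R$ and $R'$ be the averages over the pairs of $1_{E_r}/\mathbb P(E_r)$ and $1_{E'_r}/\mathbb P(E'_r)$. Both have mean $1$ and variance at most $1/(a^2P)$.

The law of $\tau+m$ given $E_r$ equals the law of $\tau$ given $E'_r$. Thus the law $\nu$ of $\tau+m$ under $R\,d\mathbb P$ is also the law of $\tau$ under $R'\,d\mathbb P$. Now
$$d_H(\mu_m,\nu)=\big\|\sqrt{\mathbb E(R\mid\tau)}-1\big\|_2\le\|R-1\|_2\le\frac1{a\sqrt P},$$
and the same bound holds for $d_H(\mu_0,\nu)$. □

## 3. Weak convergence theorems

We begin with the estimate for one block.

**Proposition 3.1.** *There is a constant $K_0$, depending only on $a$, with the following property. Let $1\le\ell\le n$ be integers, let $\varepsilon\ge n^{-3/2}$, and suppose that*
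$$\gamma:=\varepsilon n^{1/3}\ell^{1/2}\le1/K_0.$$
*Let $T:C\to C$ satisfy*
$$\|T^mx-T^my\|^2\le(1+\varepsilon)\|x-y\|^2\qquad(x,y\in C,\ m\ge n). \tag{3.1}$$
*Let $y_n\in C$ and $y_{m+1}=(1-\lambda_m)y_m+\lambda_mT^my_m$ for $n\le m<n+\ell$, where $\lambda_m\in[a,1-a]$. Then*
$$\|y_{m'}-q\|^2\le(1+K_0\gamma)\|y_m-q\|^2$$
*for all $q\in F(T)$ and $n\le m\le m'\le n+\ell$.*

**Proof.** Translate so that $q=0$. We may assume that $\|y_{m'}\|>\|y_m\|$. Choose $n_2\in[m,m']$ maximizing $\|y_l\|$, and then $n_1\in[m,n_2]$ minimizing it. After rescaling,
$$\|y_{n_1}\|\le\|y_l\|\le\|y_{n_2}\|=1\qquad(n_1\le l\le n_2).$$
It suffices to prove that, when $\gamma$ is small enough in terms of $a$,
$$1-\|y_{n_1}\|^2\lesssim\gamma. \tag{3.2}$$

For $n_1\le l<n_2$, put
$$v_l=T^ly_l-y_l,\quad\delta_l=\|v_l\|,\quad w_l=\lambda_l(1-\lambda_l)\in[a/2,1/4],\quad d_l=\varepsilon+\|y_l\|^2-\|y_{l+1}\|^2.$$
For $n_1\le l\le n_2$, put $W_l=\sum_{j=n_1}^{l-1}w_j$. The number $\beta_l=\varepsilon+\|y_l\|^2-\|T^ly_l\|^2$ is nonnegative, and $d_l=(1-\lambda_l)\varepsilon+\lambda_l\beta_l+w_l\delta_l^2$. Hence
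$$\varepsilon\lesssim d_l,\qquad w_l\delta_l^2\le d_l,\qquad\varepsilon-2\langle v_l,y_l\rangle=\beta_l+\delta_l^2\lesssim d_l. \tag{3.3}$$
By the positivity of $d_l$ and the choice of $n_1,n_2$,
$$\|y_{l+1}\|^2\le\|y_l\|^2+\varepsilon,\qquad\sum_{j=n_1}^{l-1}d_j\le(l-n_1)\varepsilon,\qquad\sum_{j=l}^{n_2-1}d_j\le(n_2-l)\varepsilon. \tag{3.4}$$

Let $L=\lceil K_1n^{2/3}\rceil$. Here $K_1=K_1(a)\ge6/a$ is so large that Lemma 2.5, with $j=L$ and $g$ an indicator function, gives
$$|\mathbb P(\tau+m\in\mathcal G)-\mathbb P(\tau\in\mathcal G)|\le1/4 \tag{3.5}$$
for every set $\mathcal G$ and every integer $0\le m\le6n$.

The rest of the proof has four steps. In the first three we fix indices $n_1\le i<i'\le n_2$ and a number $s$ such that, with $J=i'-i$,
$$J\ge2L,\qquad L^{-1/2}\le s\le\tfrac12,\qquad J\le c_0sn,\qquad\varepsilon J\le c_0. \tag{3.6}$$
The constant $c_0=c_0(a)\le1/4$ is chosen in Step 3. These conditions imply $\varepsilon L\le1/8$ and $\varepsilon\le s^2/8$. We write
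$$A_i=\sum_{j=0}^{L-1}\sqrt{\frac L{j+1}}\;\delta_{i+j}^2,\qquad D_i=\sum_{j=0}^{L-1}d_{i+j},$$
and we shall use the identity
$$\frac{\|z\|^2}{1-s}+\frac{\|x-z\|^2}{s}=\|x\|^2+\frac{\|z-(1-s)x\|^2}{s(1-s)}. \tag{3.7}$$

*Step 1. We construct an auxiliary orbit and bound its speed.*

Since $0\in C$, the map $z\mapsto\big(s(1-s)y_i+T^iz\big)/(1+s)$ is a strict contraction of $C$ into itself. Let $z$ be its fixed point, and put $u=T^iz-z$. Then
$$z=(1-s)y_i+u/s.$$
Also $(1+s)\|z\|\le s(1-s)+(1+\varepsilon)\|z\|$, so $\|z\|\le1$.

By (3.1),
$$2\langle u-v_i,z-y_i\rangle\le\varepsilon\|z-y_i\|^2,\qquad2\langle u,z\rangle\le\varepsilon\|z\|^2.$$
Add these with weights $1-s$ and $s$, and use (3.7). This gives
$$\frac2s\langle u-(1-s)v_i,u\rangle\le\frac{\varepsilon}{s^2}\|u\|^2+s(1-s)\big(\varepsilon-2\langle v_i,y_i\rangle\big).$$
Since $2\langle u-(1-s)v_i,u\rangle\ge\|u\|^2-(1-s)^2\delta_i^2$, (3.3) yields
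$$(1-\varepsilon/s)\|u\|^2\le(1-s)^2\delta_i^2+Ks^2d_i.$$
Put $\sigma=\sqrt{1+\varepsilon}\,\|u\|$. As $(1+\varepsilon)(1-s)\le1-\varepsilon/s$, we obtain
$$\sigma^2\le(1-s)\delta_i^2+Ks^2d_i. \tag{3.8}$$
For real $t\ge0$, write $z_t=T^{\lfloor t\rfloor}z$. By (3.1),
$$\|z_{t+i}-z_t\|\le\sigma,\qquad\|z_t\|^2\le\|z\|^2+\varepsilon\qquad(t=0\text{ or }t\ge n). \tag{3.9}$$

*Step 2. We find an integer $t_*\ge0$ and a number $\rho\ge0$ such that*
$$\|z_{t_*+m}-(1-s)y_{i+L}\|\le8\rho\quad(n\le m\le6n),\qquad\rho^2\lesssim L\sigma^2+A_i+sD_i. \tag{3.10}$$

Take independent $\{0,1\}$-valued variables $B_j$ with means $\lambda_{i+j}$, and put
$$\tau_j=\sum_{r<j}(i+r)B_r,\qquad\rho_j=\|z_{\tau_j}-(1-s)y_{i+j}\|_2,\qquad\rho=\max_{0\le j\le L}\rho_j.$$
For $j<L$, let $b_j=\mathbb Ez_{\tau_j+i+j}-\mathbb Ez_{\tau_j}$ and $p=(1-s)y_{i+j+1}$. Conditioning on $B_j$ in the definition of $\rho_{j+1}$ shows that both $\|z_{\tau_j+i+j}-p\|_2$ and $\|z_{\tau_j}-p\|_2$ are at most $\rho/\sqrt a$. Moreover, $\|z_{\tau_j+i}-z_{\tau_j}\|\le\sigma$ by (3.9). Lemma 2.5, with $m=j$ and $g(t)=z_{t+i}-p$, therefore gives
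$$\|b_j\|\lesssim\sigma+\rho/\sqrt{j+1}.$$

Let $P_j=\mathbb E\|y_{i+j}-z_{\tau_j}\|^2$, so that $P_j\le2s^2+2\rho^2$. Lemma 2.4, with $S=T^{i+j}$ and $E=\{B_j=1\}$, gives
$$P_{j+1}\le P_j+2\varepsilon(s^2+\rho^2)+\|b_j\|\delta_{i+j}.$$
By (3.7) and (3.9), for $j\le L$,
$$\begin{aligned}
\rho_j^2-\rho_0^2&=s\big(\mathbb E\|z_{\tau_j}\|^2-\|z\|^2\big)+(1-s)(P_j-P_0)+s(1-s)\big(\|y_i\|^2-\|y_{i+j}\|^2\big)\\
&\le s\varepsilon+2\varepsilon L(s^2+\rho^2)+\sum_{r<L}\|b_r\|\delta_{i+r}+sD_i.
\end{aligned}$$
Here $\rho_0^2=\|u\|^2/s^2\le L\sigma^2$, $2\varepsilon L\le1/4$ and $\varepsilon L\lesssim D_i$. Also,
$$\sum_{r<L}\delta_{i+r}^2\le A_i,\qquad\sum_{r<L}\frac{\delta_{i+r}}{\sqrt{r+1}}\le\sqrt{2A_i},$$
the latter by the Cauchy–Schwarz inequality. Thus $\rho^2\lesssim L\sigma^2+sD_i+A_i+\rho\sqrt{A_i}$, which proves the second part of (3.10).

Let $\mathcal G$ be the set of integers $t\ge0$ with $\|z_t-(1-s)y_{i+L}\|\le2\rho$. Markov's inequality gives $\mathbb P(\tau_L\in\mathcal G)\ge3/4$. Fix $t_*\in\mathcal G$. For each integer $m\in[n,6n]$, (3.5) gives $\mathbb P(\tau_L+m\in\mathcal G)\ge1/2$. Hence some $t\in\mathcal G$ has $t+m\in\mathcal G$. By (3.1),
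$$\|z_{t_*+m}-z_{t+m}\|\le4\rho\sqrt{1+\varepsilon}\le6\rho.$$
This proves the first part of (3.10).

*Step 3. With $\varepsilon'=4\varepsilon/a$, we prove that*
$$\begin{aligned}
\|y_{i'}\|^2-\|y_i\|^2\le{}&\frac1{2s}\sum_{l=i}^{i'-1}w_le^{\varepsilon'(W_{i'}-W_{l+1})}\Big(\big(1-\tfrac s2\big)\delta_i^2-\delta_l^2\Big)\\
&+\frac Ks\big(L\delta_i^2+A_i\big)+K\big(D_i+(L+sJ)d_i\big).
\end{aligned} \tag{3.11}$$

Put $l_0=i+L$, $t_{l_0}=t_*+n$ and $t_{l+1}=t_l+\lambda_ll$. Let $U,V$ be independent and uniform on $[0,1)$. For $l_0\le l\le i'$, define
$$Y_l=z_{t_l+lU+iV},\qquad\Psi_l=\mathbb E\|y_l-Y_l\|^2.$$
The curve $Z(t)=\mathbb Ez_{t+iV}=i^{-1}\int_t^{t+i}z_r\,dr$ is Lipschitz on $[n,\infty)$ with constant $\sigma/i$, by (3.9).

For $l<i'$, apply Lemma 2.4 to $y_l$ and $Y_l$, with $S=T^l$ and $E=\{U<\lambda_l\}$. The resulting point $Y'$ has the law of $z_{t_{l+1}+lU+iV}$, and
$$b=\mathbb E\big[Z(t_l+l+\lambda_llU)-Z(t_l+\lambda_ll+(1-\lambda_l)lU)\big].$$
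The difference of the two arguments is nonnegative and has mean $l/2$. Hence $2\|b\|\le l\sigma/i$, and
$$\Psi':=\mathbb E\|y_{l+1}-Y'\|^2\le(1+\varepsilon)\Psi_l+\frac{w_l}2\Big(\frac{l^2}{i^2}\sigma^2-\delta_l^2\Big).$$

To pass from $\Psi'$ to $\Psi_{l+1}$, we lengthen the averaging interval from $l$ to $l+1$. Let $\varphi(t)=\|y_{l+1}-z_{t+iV}\|_2$. If $n\le t\le t'\le t+i$, then $[t',t'+i)$ is obtained from $[t,t+i)$ by translating the part $[t,t')$ by $i$. So $|\varphi(t')-\varphi(t)|\le\sigma$ by (3.9). Since $l+1\le2i$, it follows that $\varphi\le\sqrt{\Psi'}+2\sigma$ on $[t_{l+1},t_{l+1}+l+1]$. Therefore
$$\Psi_{l+1}\le\Psi'+\frac{4\sigma\sqrt{\Psi'}+4\sigma^2}{n}\le(1+n^{-3/2})\Psi'+8n^{-1/2}\sigma^2.$$
We have $n^{-3/2}\le\varepsilon\le1/L\le n^{-1/2}\le J/n$ and $l/i\le1+J/n$. The last two estimates thus give
$$\Psi_{l+1}\le(1+\varepsilon)^2\Psi_l+\frac{w_l}2\big((1+KJ/n)\sigma^2-\delta_l^2\big).$$
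Choose $c_0$ so that $Kc_0\le1/2$ for this $K$. Then (3.6) and (3.8) imply
$$\Psi_{l+1}\le e^{\varepsilon'w_l}\Psi_l+\frac{w_l}2\Big(\big(1-\tfrac s2\big)\delta_i^2-\delta_l^2\Big)+Ks^2d_i. \tag{3.12}$$

The exponents occurring in $Y_{l_0}$ lie in $[t_*+n,t_*+5n]$. By (3.10), $\|Y_{l_0}-(1-s)y_{l_0}\|\le8\rho$, and so $\Psi_{l_0}\lesssim s^2+\rho^2$. The exponents occurring in $Y_{i'}$ are at least $t_*+7n$, because $i'-l_0\ge L\ge6/a$. By (3.1) and (3.9),
$$\mathbb E\|Y_{i'}\|^2\le\mathbb E\|Y_{l_0}\|^2+2\varepsilon.$$
Applying (3.7) at the times $l_0$ and $i'$, and then (3.4), we get
$$\|y_{i'}\|^2\le\|y_i\|^2+(L+4)\varepsilon+\frac{128\rho^2}s+\frac{\Psi_{i'}-\Psi_{l_0}}s.$$

Now iterate (3.12). All the exponential factors are at most $1+K\varepsilon J$. We obtain the sum in (3.11), restricted to $l\ge l_0$, plus an error of at most
$$K\big(L\varepsilon+\rho^2/s+sJ\varepsilon+sJd_i\big).$$
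Extending the sum to $i\le l<l_0$ costs at most $KA_i/s$. By (3.3), (3.8) and (3.10), this proves (3.11).

*Step 4. We average (3.11) over the starting index.*

Let $X=\sqrt{W_{n_2}/L}$. Then $LX^2\le\ell/4$ and $\varepsilon LX\lesssim\gamma$. Let $c\ge\max\{8,2/(ac_0)\}$ be a constant, to be chosen below in terms of $a$. The constants $K$ do not depend on $c$. To obtain (3.2), we show that
$$1-\|y_{n_1}\|^2\lesssim c\,\varepsilon LX. \tag{3.13}$$
If $X\le2c+2$, this follows from (3.4), because $n_2-n_1\le2LX^2/a$. Assume that $X>2c+2$.

For $0\le\xi<X$, let $\iota(\xi)$ be the index $l$ with $W_l\le L\xi^2<W_{l+1}$. The set $\{\iota=l\}$ has mass $w_l$ for the measure $2L\xi\,d\xi$. Put
$$M(\xi)=\|y_{\iota(\xi)}\|^2,\qquad g(\xi)=\delta_{\iota(\xi)}^2.$$
For $2c\le\xi<X-1$, take
$$i=\iota(\xi),\qquad i'=\iota(\xi+1),\qquad s=c/\xi.$$
Since $|W_{i'}-W_i-L(2\xi+1)|\le1/4$, we have $2L\le J\le8L\xi/a$. Moreover,
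$$\tfrac12\ge s\ge\sqrt{L/n}\ge L^{-1/2},\qquad\frac J{sn}\le\frac2{ac}\le c_0,\qquad\varepsilon J\lesssim\gamma.$$
So (3.6) holds when $\gamma$ is small. We may also assume that $\varepsilon'X\le1$.

Define
$$\Omega(\xi,\eta)=e^{\varepsilon'L((\xi+1)^2-\eta^2)},\qquad I(\xi)=\int_\xi^{\xi+1}\Omega(\xi,\eta)\,2L\eta\,d\eta=\int_0^{L(2\xi+1)}e^{\varepsilon'r}\,dr.$$
Then $2L\xi\le I(\xi)\lesssim L\xi$. If $\iota(\eta)=l$, the exponential in (3.11) lies between $e^{-\varepsilon'}\Omega(\xi,\eta)$ and $\Omega(\xi,\eta)$. Replace the sum in (3.11) by an integral, allowing for the two incomplete cells $\{\iota=i\}$ and $\{\iota=i'\}$. This gives
$$\begin{aligned}
M(\xi+1)-M(\xi)\le{}&\frac\xi{2c}\Big[\Big(1-\frac c{2\xi}\Big)I(\xi)g(\xi)-e^{-\varepsilon'}\int_\xi^{\xi+1}\Omega(\xi,\eta)g(\eta)\,2L\eta\,d\eta\Big]\\
&+\frac{K\xi}c\big(Lg(\xi)+g(\xi+1)+A_{\iota(\xi)}\big)\\
&+K\big(D_{\iota(\xi)}+cLd_{\iota(\xi)}\big).
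\end{aligned} \tag{3.14}$$

We integrate (3.14) over $2c\le\xi<X-1$. Let $G_1$ be the integral of $g(\eta)\,2L\eta$ over $[2c+1,X-1]$, and let $G_2$ be its integral over the rest of $[0,X)$. Then $G_1+G_2=\sum_lw_l\delta_l^2$. Only an initial and a final segment of at most $KcLX$ indices contribute to $G_2$. Hence, by (3.3) and (3.4),
$$G_2\lesssim c\,\varepsilon LX.$$

Consider the first line on the right of (3.14). For $\eta-1\le\xi\le\eta$ we have $\xi\eta\ge(\eta-1)(\xi+1)$, so
$$\int_{\eta-1}^\eta\xi\,\Omega(\xi,\eta)\,2L\eta\,d\xi\ge(\eta-1)\int_{\eta-1}^\eta\Omega(\xi,\eta)\,2L(\xi+1)\,d\xi=(\eta-1)I(\eta).$$
Also $e^{-\varepsilon'}(\eta-1)\ge\eta-2$. By Fubini's theorem, the total coefficient of $g(\eta)$ for $\eta\in[2c+1,X-1]$ is at most
$$\frac{I(\eta)}{2c}\Big(\eta-\frac c2-(\eta-2)\Big)\le-\frac{I(\eta)}8.$$
On $[2c,2c+1]$ it is at most $2I(\eta)$, and elsewhere it is nonpositive. The first line therefore contributes at most $-G_1/8+KG_2$.

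For the second line, the bound $\sum_{j<L}\sqrt{L/(j+1)}\le2L$ gives
$$\int_{2c}^{X-1}\xi A_{\iota(\xi)}\,d\xi\le\frac1{8L}\sum_{i=n_1}^{n_2-L}A_i\le\frac14\sum_l\delta_l^2\lesssim G_1+G_2.$$
So the second line contributes at most $K(G_1+G_2)/c$. We now fix $c$ so large that $K/c\le1/8$ here.

For the third line, let $0\le j<L$ and $2c\le\zeta<X-1$. By (3.4),
$$\int_{2c}^\zeta d_{\iota(\xi)+j}\,2L\xi\,d\xi\le\sum_{l=n_1}^{\iota(\zeta)+j}d_l\lesssim\varepsilon L\zeta^2.$$
Integration by parts gives $\int_{2c}^{X-1}d_{\iota(\xi)+j}\,d\xi\lesssim\varepsilon X$. Thus the third line contributes at most $Kc\,\varepsilon LX$.

When the three contributions are added, the terms in $G_1$ cancel, and
$$\int_{X-1}^XM(\xi)\,d\xi-\int_{2c}^{2c+1}M(\xi)\,d\xi\lesssim c\,\varepsilon LX.$$
By (3.4), the first integrand is at least $1-K\varepsilon LX$, and the second is at most $\|y_{n_1}\|^2+Kc\,\varepsilon LX$. This proves (3.13). □

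We can now prove the main result.

**Theorem 3.2.** *Let $\phi$ satisfy (A1)–(A4). For $1\le i\le N$, let $T_i:C\to C$ be an asymptotically $\kappa_i$-strict pseudo-contraction with constants $\{k_{m,i}\}_m$. Put*
$$\kappa=\max_i\kappa_i,\qquad\varepsilon_i(m)=\sup_{j\ge m}(k_{j,i}^2-1),\qquad\omega_h=\min\{\ell_h,\ m_h^{1/3}\ell_h^{1/2}\},$$
*where $1=m_1<m_2<\cdots$ and $\ell_h=m_{h+1}-m_h\le m_h$. Suppose that $F=\bigcap_iF(T_i)\cap EP(\phi)\ne\emptyset$ and that:*

- *(C1) $\alpha_{n,m}\in[\alpha,\beta]$ for some $\alpha,\beta\in(\kappa,1)$;*
- *(C2) $r_n>0$ and $\liminf r_n>0$;*
- *(C3) $0\le\theta<1$, with $\theta>0$ if $\{\ell_h\}$ is unbounded;*
- *(C4) for each $i$, either (a) $\sum_m(k_{m,i}-1)<\infty$, or (b) $\kappa_i=0$ and $\sum_h\omega_h\varepsilon_i(m_h)<\infty$.*

*Then, for every $x_0\in C$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.5) converge weakly to the same point of $F$.*

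**Proof.** There are four steps. Throughout, $i=i(n)$, $h=h(n)$ and $q\in F$.

*Step 1. There is a summable sequence $\gamma_n\ge0$, independent of $q$, such that*
$$\|y_{n,m'}-q\|^2\le(1+\gamma_n)\|y_{n,m}-q\|^2\qquad(m_h\le m\le m'\le m_{h+1}). \tag{3.15}$$

Expanding the square and using (1.1) and (C1), we obtain
$$\|y_{n,m+1}-q\|^2\le k_{m,i}^2\|y_{n,m}-q\|^2-(1-\beta)(\alpha-\kappa)\|T_i^my_{n,m}-y_{n,m}\|^2. \tag{3.16}$$
So (3.15) always holds with $1+\gamma_n=\prod_{m_h\le m<m_{h+1}}k_{m,i}^2$. This choice is summable over the $n$ for which $i$ satisfies (a). In case (b), it is summable over the $n$ with $\ell_h\le m_h^{2/3}$, since then $\omega_h=\ell_h$.

For the remaining $n$, use Proposition 3.1 on the block starting at $m_h$, with $a=\min\{\alpha,1-\beta\}$ and $\varepsilon=\varepsilon_i(m_h)+m_h^{-3/2}$. The corresponding $\gamma$ is at most
$$\omega_h\varepsilon_i(m_h)+\ell_hm_h^{-3/2}.$$
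This is summable in $h$, because $\sum_h\ell_hm_h^{-3/2}\le\sum_m(m/2)^{-3/2}$. The proposition therefore applies to all but finitely many of these $n$, and we take $\gamma_n=K_0\gamma$. For the exceptional $n$ we keep the first choice.

*Step 2. The limit of $\|x_n-q\|$ exists, and*
$$\|x_n-u_n\|\to0,\qquad\max_{m_h\le m<m_{h+1}}\|T_i^my_{n,m}-y_{n,m}\|\to0,\qquad\|x_n-x_{n-1}\|\to0. \tag{3.17}$$

Write $\hat y_n=y_{n,m_{h+1}}$. By (3.15) and Lemma 2.1,
$$\|x_n-q\|^2\le(1+\gamma_n)\|x_{n-1}-q\|^2-\|x_{n-1}-u_{n-1}\|^2-\theta(1-\theta)\|u_{n-1}-\hat y_n\|^2.$$
Since $\sum\gamma_n<\infty$, the limit $R=\lim\|x_n-q\|$ exists. The two subtracted terms then tend to zero, so $\|u_n-q\|\to R$. Convexity of the norm gives $\liminf\|\hat y_n-q\|\ge R$. By (3.15),
$$(1+\gamma_n)^{-1}\|\hat y_n-q\|^2\le\|y_{n,m}-q\|^2\le(1+\gamma_n)\|u_{n-1}-q\|^2.$$
Thus $\|y_{n,m}-q\|\to R$ uniformly in $m$, and (3.16) gives the second limit in (3.17).

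If $\theta>0$, we already know that $\|u_{n-1}-\hat y_n\|\to0$. If $\theta=0$, this follows from the second limit and the boundedness of $\{\ell_h\}$. The third limit follows in both cases.

*Step 3. For each $j\in\{1,\dots,N\}$, $\|T_jx_n-x_n\|\to0$.*

Let $\Lambda$ be a Lipschitz constant for all powers of all the mappings. Put $u'_n=y_{n,m_h+1}$ if $\ell_h\ge2$, and $u_n'=u_{n+N-1}$ if $\ell_h=1$. In both cases, (3.17) gives
$$\|u_n'-u_{n-1}\|\to0,\qquad\|T_i^{m_h+1}u_n'-u_n'\|\to0.$$
Hence $\|T_i^{m_h+1}u_{n-1}-u_{n-1}\|\to0$, and
$$\|T_iu_{n-1}-u_{n-1}\|\le\Lambda\|u_{n-1}-T_i^{m_h}u_{n-1}\|+\|T_i^{m_h+1}u_{n-1}-u_{n-1}\|\to0.$$
Every index $j$ occurs as $i(n)$ among any $N$ consecutive values of $n$. The claim now follows from (3.17).

*Step 4. Every weak cluster point $w$ of $\{x_n\}$ belongs to $F$.*

Lemma 2.3 gives $w\in\bigcap_jF(T_j)$. By (A2) and the definition of $u_n$,
$$\phi(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\to0\qquad(y\in C).$$
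So $\phi(y,w)\le0$ for all $y\in C$, by (A4). For $w_t=ty+(1-t)w$ with $0<t\le1$, we get
$$0=\phi(w_t,w_t)\le t\phi(w_t,y)+(1-t)\phi(w_t,w)\le t\phi(w_t,y).$$
By (A3), $\phi(w,y)\ge0$. Thus $w\in F$, and Lemma 2.2 and (3.17) complete the proof. □

**Remark 3.3.** The choice $m_h=h$, $\theta=0$ and (C4)(a) gives Theorem 1.1. For $m_h=2^{h-1}$ we have $\omega_h=m_h^{5/6}$, and Cauchy condensation shows that the series in (C4)(b) converges exactly when (1.6) holds. This choice of blocks requires no knowledge of the values $k_{m,i}$.

For one mapping and no equilibrium step, the iteration need not be changed at all.

**Theorem 3.4.** *Let $T:C\to C$ be asymptotically nonexpansive, with $F(T)\ne\emptyset$ and with constants satisfying (1.6). Let $0<\alpha\le\alpha_n\le\beta<1$. Then, for every $x_1\in C$, the sequence (1.2) converges weakly to a fixed point of $T$.*

**Proof.** Apply Step 1 of the preceding proof to the blocks $[2^{h-1},2^h]$. It gives a summable sequence $\gamma_h\ge0$ such that, for $q\in F(T)$,
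$$\|x_{n'}-q\|^2\le\prod_{j\ge h}(1+\gamma_j)\,\|x_n-q\|^2\qquad(n'\ge n\ge2^{h-1}). \tag{3.18}$$
Hence $\lim\|x_n-q\|$ exists. The one-step estimate (3.16) gives $\|T^nx_n-x_n\|\to0$, so $\|x_{n+1}-x_n\|\to0$ and $\|T^{n+1}x_n-x_n\|\to0$. Consequently
$$\|Tx_n-x_n\|\le k_1\|x_n-T^nx_n\|+\|T^{n+1}x_n-x_n\|\to0.$$
Now apply Lemmas 2.3 and 2.2. □

**Remark 3.5.** Theorem 3.4 includes every asymptotically nonexpansive mapping that has a fixed point and satisfies (1.3). Indeed, the Lipschitz constant of $T^m$ is then at most
$$\min_{1\le j<m}k_jk_{m-j}\le\exp\Big(\frac2{m-1}\sum_j(k_j-1)\Big)=1+O(1/m).$$
The inclusion is strict. Take the operator in Example 5.1 with $k_n=1+n^{-p}$ and $5/6<p<1$. It satisfies (1.6), but by Theorem 1.1 it is not asymptotically nonexpansive with any constants satisfying (1.3).

## 4. Strong convergence theorems

The criterion of [9, Theorem 4.1] remains valid under the weaker hypotheses.

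**Theorem 4.1.** *Assume the hypotheses of Theorem 3.2, or those of Theorem 3.4 with $F=F(T)$. Then $\{x_n\}$ converges in norm to a point of $F$ if and only if $\liminf d(x_n,F)=0$.*

**Proof.** Only sufficiency needs proof. By (3.15) and Lemma 2.1, or by (3.18), there is $\Gamma$ such that $\|x_{n'}-q\|\le\Gamma\|x_n-q\|$ for all $n'\ge n$ and $q\in F$. Hence
$$\|x_{n'}-x_n\|\le(1+\Gamma)\,d(x_n,F).$$
So $\{x_n\}$ is a Cauchy sequence. Its limit is its weak limit, which lies in $F$. □

## 5. Limits of the rate condition

The first example shows that (1.6) cannot replace (1.3) in the scheme (1.4), even for one linear mapping. It applies to $k_n=1+n^{-p}$ for every $0<p<1$.

**Example 5.1.** *Let $k_n\downarrow1$ with $\limsup n(k_n-1)=\infty$. On $C=H=\ell^2(\mathbb R^2)$ there are a linear operator $T$ with $\|T^n\|\le k_n$ and a bifunction $\phi$ satisfying (A1)–(A4), with $0\in EP(\phi)$, for which (1.4) has an unbounded trajectory. Here $N=1$, $\alpha_n=1/2$ and $r_n=1$.*

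**Proof.** Choose integers $M_j$ such that $\sigma_j=\sqrt{(k_{24M_j}-1)/3}$ satisfies
$$\sigma_j^2\le1/3,\qquad(1+\sigma_j^2/8)^{M_j}\ge4^j.$$
On the $j$th plane, dropping the index, let $T=bQ$, where
$$Q(p,r)=\frac{p-\sigma r}{1-\sigma^2}\,(1,\sigma),\qquad b=(1-\sigma^2/8)^{1/M}.$$
Then $Q^2=Q$ and $\|Q\|=(1+\sigma^2)/(1-\sigma^2)\le1+3\sigma^2$. Thus $\|T^n\|\le k_{24M}\le k_n$ for $n\le24M$. For larger $n$ we have $\|T^n\|\le e^{-3\sigma^2}(1+3\sigma^2)\le1$.

Let $\phi(x,y)=\langle Ax,y-x\rangle$, where $A(p,r)=(0,r)$ on each plane. Then $S_1(p,r)=(p,r/2)$. With $\mu=b^n/(1-\sigma^2)$, the $n$th step sends $(p,r)$ to
$$p'=\frac p2+\frac\mu2\Big(p-\frac{\sigma r}2\Big),\qquad r'=\frac r4+\frac{\mu\sigma}2\Big(p-\frac{\sigma r}2\Big).$$
For $n\le M$ we have $\mu\le3/2$ and $\mu(1-\sigma^2/2)\ge1+3\sigma^2/8$. So $0\le r\le\sigma p$ implies $p'\ge(1+\sigma^2/8)p$ and $0\le r'\le\sigma p'$. Starting from $x_0=((2^{-j},0))_j$, we obtain $\|x_{M_j}\|\ge2^j$. □

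The second example bounds the possible improvement of the exponent in Theorem 3.4.

**Example 5.2.** *For each $0<p<1/3$ there are a compact convex subset $C$ of a Hilbert space and an asymptotically nonexpansive $T:C\to C$, with $k_n=1+n^{-p}$ and $F(T)\neq\emptyset$, for which (1.2) with $\alpha_n=1/3$ has a trajectory that does not converge weakly.*

**Proof.** *Step 1. A planar spiral.* For a large integer $M$, put
$$\tau=\exp(-M^{-2}+\mathrm iM^{-3/2}),\qquad\zeta_1=1,\qquad\zeta_{n+1}=\tfrac13(1+2\tau^n)\zeta_n,$$
$$Z=\{0\}\cup\{\tau^l\zeta_l:l\ge1\},\qquad a_n=|\zeta_n|\operatorname{dist}(\zeta_n,Z).$$
Since $|\zeta_{n+1}|\le\frac13(1+2e^{-n/M^2})|\zeta_n|$, we have $a_n\le1$ and $\sum a_n<\infty$. We claim that $\sum a_n\ge c\sqrt M$, where $c$ denotes positive absolute constants.

For $n\le3M$,
$$\log(\zeta_{n+1}/\zeta_n)=\tfrac23\mathrm inM^{-3/2}+O(1/M),$$
so $|\zeta_n|\ge c$ in this range. Fix $n\in[M,2M]$. From time $M/2$ on, the modulus is multiplied at each step by at most $1-c/M$. Hence, if $|l-n|\ge\sqrt M$, the moduli of $\zeta_n$ and $\tau^l\zeta_l$ differ by at least $c/\sqrt M$.

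If $d=l-n$ satisfies $|d|<\sqrt M$, the argument of $\tau^l\zeta_l/\zeta_n$ is
$$nM^{-3/2}(1+2d/3)+O\big((1+|d|)/M\big).$$
Since $|1+2d/3|\ge(1+|d|)/9$ for all integers $d$, its absolute value lies between $c/\sqrt M$ and $\pi/2$. Thus $a_n\ge c/\sqrt M$ on $[M,2M]$, which proves the claim.

*Step 2. The mapping.* We use a sequence $M_j$, and denote the objects of Step 1 by $\tau_j,\zeta_{n,j},Z_j,a_{n,j}$. Put
$$r_j=10^{-j},\qquad s_j=\frac3{8r_j^2\sum_na_{n,j}},\qquad\pi_j(n)=\frac{a_{n,j}}{\sum_la_{l,j}}.$$
For fixed $j$, both $s_j$ and $\sup_n\pi_j(n)$ are $O(M_j^{-1/2})$. Since $p<1/3$, we can choose $M_j$ and then $n_j$ inductively, starting from $n_0=1$, so that
$$s_j\le\frac1{200},\qquad9s_j(100s_jM_j^2)^p\le1,\qquad\sum_{n_{j-1}\le n<n_j}\pi_j(n)\ge1-\frac{2^{-j}}{10}. \tag{5.1}$$
In the real Hilbert space $\mathbb R\oplus\ell^2(\mathbb C)$, let $C=\{(t,z):|t|\le1,\ |z_j|\le r_j\}$. Define
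$$Dz=(\tau_jz_j)_j,\qquad\chi(t)=\min\{1,2(1-|t|)\},\qquad f(z)=\sum_j(-1)^{j+1}s_j|z_j|\operatorname{dist}(z_j,r_jZ_j).$$
The map $B(t,z)=(t+\chi(t)f(z),z)$ is a bijection of $C$. Put
$$R(t,z)=\big(te^{-(\|z\|^2-\|Dz\|^2)/4},Dz\big),\qquad T=B^{-1}RB.$$
Then $T$ fixes every point $(t,0)$. Moreover, $T^m(t,z)=(t',D^mz)$, where
$$t'+\chi(t')f(D^mz)=e^{-Q_m(z)/4}\big(t+\chi(t)f(z)\big),\qquad Q_m(z)=\|z\|^2-\|D^mz\|^2. \tag{5.2}$$

*Step 3. The Lipschitz constants.* Fix $m$, and write $Q_m(z)=\sum_jg_j|z_j|^2$ with $g_j=1-e^{-2m/M_j^2}$. Let $\eta$ be the supremum of those $s_j$ that exceed $g_j/100$, or $0$ if there are none. For such $j$ we have $m\le100s_jM_j^2$, so (5.1) gives $9\eta\le m^{-p}$. Also $s_j\le g_j/100+\eta$ for all $j$.

Take $x=(t,z)$ and $\tilde x=(\tilde t,\tilde z)$ in $C$, ordered so that $q:=Q_m(z)\ge Q_m(\tilde z)$. Note that $q\le1/99$. Put $\Delta=z-\tilde z$ and $b=q/100+\eta\le1/100$. Then $|f|\le b$ at the four points $z,\tilde z,D^mz,D^m\tilde z$. Both $|f(z)-f(\tilde z)|$ and $|f(D^mz)-f(D^m\tilde z)|$ are at most
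$$\sum_js_j(|z_j|+|\tilde z_j|)|\Delta_j|\le\tfrac1{50}\sqrt{qQ_m(\Delta)}+\eta\|\Delta\|.$$
Moreover, $|Q_m(z)-Q_m(\tilde z)|\le2\sqrt{qQ_m(\Delta)}$. From (5.2) we get
$$(1-2b)|t'-\tilde t'|\le e^{-q/4}(1+2b)|t-\tilde t|+0.54\sqrt{qQ_m(\Delta)}+2\eta\|\Delta\|.$$
Using $(1+2b)/(1-2b)\le e^{5b}$, we deduce that
$$|t'-\tilde t'|\le e^{-q/5}|t-\tilde t|+0.6\sqrt{qQ_m(\Delta)}+9\eta\|x-\tilde x\|.$$
Since $e^{-2q/5}+0.36q\le1$, the first two terms sum to at most $(|t-\tilde t|^2+Q_m(\Delta))^{1/2}$. Together with $\|D^m\Delta\|^2=\|\Delta\|^2-Q_m(\Delta)$, this gives
$$\|T^mx-T^m\tilde x\|\le(1+m^{-p})\|x-\tilde x\|.$$

*Step 4. The trajectory.* Start from $x_1=(0,(r_j)_j)$, and write $x_n=(t_n,z^{(n)})$. Then $z^{(n)}=(r_j\zeta_{n,j})_j$, so
$$f(D^nz^{(n)})=0,\qquad\tfrac23f(z^{(n)})=\tfrac14\sum_j(-1)^{j+1}\pi_j(n).$$
Let $\Sigma_n=\frac23\sum_{l<n}f(z^{(l)})$. By (5.1), $\Sigma_n$ stays within $1/40$ of $[0,1/4]$. At $n=n_j$ it is within $1/40$ of $1/4$ for odd $j$, and within $1/40$ of $0$ for even $j$.

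By (5.2) and convexity of the squared norm,
$$\big|t_{n+1}-t_n-\tfrac23\chi(t_n)f(z^{(n)})\big|\le\tfrac16Q_n(z^{(n)})\le\tfrac14\big(\|z^{(n)}\|^2-\|z^{(n+1)}\|^2\big).$$
These errors sum to less than $1/100$. By induction, $\chi(t_n)=1$ and $|t_n-\Sigma_n|\le1/100$ for all $n$. Hence $\{t_n\}$ does not converge. □

**Remark 5.3.** For (1.2) with $\kappa=0$ and $k_n=1+O(n^{-p})$, the range $1/3\le p\le5/6$ is not settled here. We also do not know whether Theorem 3.4 extends to $\kappa>0$.
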